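# From Essential Uniqueness to Message Passing: Inference with Independent Potentials on Arbitrary Graphs and Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured prediction labels an input by maximizing a score, and deep learning offers to replace this maximization with a network. When can a shallow network do so? We give a sufficient condition that refers to no algorithm: *essential uniqueness*, meaning that all labelings of nearly optimal score nearly agree.

First, take any factor graph whose potentials are independent, bounded, and of bounded expected total size at each node. We prove that an essentially unique optimum is recovered, up to any fixed expected fraction of errors, in a number of message-passing rounds that does not grow with the graph. The predictor depends on the distribution of the potentials. No weak coupling, tree-likeness or symmetry is assumed.

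Second, take block models with observed node types, from bounded average degree to constant density. Here the permutation-invariant functions that bounded-size message-passing networks approximate are exactly those stable under law-preserving perturbations that barely change any pairwise score. Essentially unique optima are among them.

## 1 Introduction

Many prediction tasks, such as labeling the objects in a scene, require many dependent decisions. The classical approach assigns a score to each joint labeling and returns the best one, called the MAP labeling. Finding it is NP-hard in general.

Herzig et al. (2018) proposed to treat inference as a black box that maps potentials to labels, and to derive its architecture from an axiom, graph-permutation invariance (GPI). They showed that when node features are distinct, every GPI function can be written with two nested sums. Their construction copies the whole graph into one vector and leaves the work to an arbitrary final function. It therefore does not say when a shallow network that passes messages can take the place of inference.

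We address this question for random potentials. A predictor that computes scores only approximately cannot be expected to choose between distant labelings of almost equal score. We show that in two broad families of models, such near-ties are the only obstacle.

The contributions are:

a) On an arbitrary factor graph with independent, summable potentials, an essentially unique MAP labeling is approximately local, with an explicit bound (Theorem 1).

b) On block models of any density with observed types, the asymptotic distance from a GPI function to bounded-size message passing is determined by its instability, within a factor $\sqrt2$ (Theorem 2). Bounded-size networks thus recover MAP up to five times its ambiguity (Theorem 3).

c) Summable attractive binary models are local on average over a uniform bias. On a fixed bounded-degree graph with independent potentials, essentially unique inference can be learned from a number of solved examples that does not grow with the graph (Section 5).

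## 2 Structured Prediction

There are $n$ nodes, each taking one of $L$ labels. A score has the form $s_f(y)=\sum_e f_e(y)$. Each *factor* $e$ contains a nonempty set of nodes, and its *potential* $f_e$ is a table over their labels. The potentials are random.

Write $\operatorname{ham}(y,y')$ for the fraction of nodes on which two labelings differ. A random labeling $Y$, defined jointly with the score $s$, has *regret* $\frac1n\mathbb E[\max_y s(y)-s(Y)]$.

**Definition 1.** The *ambiguity* $\eta(\delta)$ is the supremum of $\mathbb E\operatorname{ham}(Y,Y')$ over random labelings $Y,Y'$ that both have regret at most $\delta$. For a sequence of models, let $\eta_0=\lim_{\delta\downarrow0}\limsup_n\eta_n(\delta)$. The optimum is *essentially unique* if $\eta_0=0$.

This is a version of the asymptotic essential uniqueness of Aldous (2001).

We use one standard inequality repeatedly. If $g_e$ are independent, centered random functions on a set of size $M$, symmetrization and Hoeffding's lemma give

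$$\mathbb E\max_y\Big|\sum_e g_e(y)\Big|\le 2\sqrt{2\log (2M)}\;\mathbb E\max_y\Big(\sum_e g_e(y)^2\Big)^{1/2}.\tag{1}$$

## 3 Structured Prediction by Message Passing

### 3.1 Locality on Arbitrary Graphs

A model is *$\Delta$-summable* if its potentials are independent, $\|f_e\|_\infty\le1$, and $\sum_{e\ni i}\mathbb E\|f_e\|_\infty\le\Delta$ for every node $i$. Each potential may have its own law. Examples include grids, bounded-degree expanders, inhomogeneous random graphs of bounded expected degree, and complete graphs with potentials of order $1/n$.

**Definition 2.** Fix thresholds $\theta_e\ge0$. A factor is *active* if $\|f_e\|_\infty\ge\theta_e$, and two nodes are adjacent if they share an active factor. A predictor is *$R$-local* if each output $\hat y_k$ is a function of $k$ and of the active factors that contain a node at distance less than $R$ from $k$.

Such a predictor runs in $R$ rounds of message passing along active factors. Messages carry potentials and, as in Herzig et al., node identities.

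**Theorem 1.** *For all $\Delta,L$ there is a constant $C$ with the following property. Given a $\Delta$-summable model and an integer $R\ge2$, put*
$$\varepsilon_R=C/R+C\sqrt{\eta(C/R)}.$$
*There is an $R$-local predictor $\hat y$, depending only on the law of the potentials, with regret at most $\varepsilon_R$. Consequently, for every MAP labeling $y^*$,*
$$\mathbb E\operatorname{ham}(\hat y,y^*)\le\eta(\varepsilon_R).$$
*The expected number of active factors per node, averaged over nodes, is at most $CR^2$.*

If $\eta_0=0$, the error tends to zero as $n\to\infty$ and then $R\to\infty$.

The idea is to let each node solve its own hybrid instance. The hybrid equals the input near the node and fades gradually into a fixed reference instance. Every hybrid has exactly the right law, and neighboring hybrids differ only by light noise.

Let $g$ be $\Delta$-summable and let $g'$ be an independent copy. Let $H$ consist of the factors with $g_e\ne0$ or $g'_e\ne0$. Let $\ell(k,e)$ be the distance in $H$ from $k$ to the nearest node of $e$. With independent marks $t_e$, uniform on $\{1,\dots,R\}$, define

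$$g^{(k)}_e=\begin{cases}g_e&\text{if }\ell(k,e)<t_e,\\ g'_e&\text{otherwise.}\end{cases}$$

Finally, obtain $\tilde g$ by replacing each $g_e$ with $g'_e$ independently with probability $1/R$.

**Lemma 1.** *Let $F$ be any measurable map from potentials to labelings, and let $\nu=\mathbb E\operatorname{ham}(F(g),F(\tilde g))$. Then $\hat y_k=F_k(g^{(k)})$ satisfies*
$$\mathbb E\,s_g(\hat y)\ge\mathbb E\,s_g(F(g))-2n\sqrt{(4\Delta^2+2\Delta)\nu}.$$

*Proof.* Generate $(g,g')$ in two stages. First draw two independent tables for each factor, and call this data $\omega$. Then toss a fair coin for each factor to decide which table is $g_e$. The distances $\ell$ depend only on $\omega$. Given $\omega$ and the marks, $g^{(k)}$ arises by flipping a fixed set of coins. Hence it has the law of $g$.

Let $i,j$ be adjacent in $H$. For every $e$, the distances $\ell(i,e)$ and $\ell(j,e)$ are both infinite or differ by at most one. Given $\omega$, the coins of $g^{(j)}$ therefore arise from those of $g^{(i)}$ by independent flips, with probabilities $\gamma_e\in\{0,1/R\}$. These flips are independent of the coins of $g^{(i)}$.

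Let $c_{b,S}$ be the Fourier coefficients of $\mathbf 1[F_j=b]$ as a function of the coins. Then
$$\Pr[F_j(g^{(i)})\ne F_j(g^{(j)})\mid\omega]=1-\sum_{b,S}c_{b,S}^2\prod_{e\in S}(1-2\gamma_e).$$
This is nondecreasing in each $\gamma_e\in[0,1/2]$. It is thus at most $\nu_j(\omega):=\Pr[F_j(g)\ne F_j(\tilde g)\mid\omega]$.

For each factor $e$, fix a node $i\in e$. Since $g^{(i)}_e=g_e$, we have $\mathbb E\,g_e(F(g^{(i)}))=\mathbb E\,g_e(F(g))$. Put $w_e=\|g_e\|_\infty+\|g'_e\|_\infty$, which is a function of $\omega$. If $w_e>0$, all other nodes of $e$ are adjacent to $i$. So in all cases
$$\mathbb E\big[\,|g_e(\hat y)-g_e(F(g^{(i)}))|\;\big|\;\omega\big]\le2w_e\sum_{j\in e}\nu_j(\omega).$$
The total loss is at most $2\,\mathbb E\sum_jW_j\nu_j$, where $W_j=\sum_{e\ni j}w_e$. Independence gives $\mathbb EW_j^2\le4\Delta^2+2\Delta$, and $\sum_j\mathbb E\nu_j^2\le n\nu$. Cauchy–Schwarz finishes the proof. ∎

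*Proof of Theorem 1.* We first sparsify. Let $\kappa=R^{-2}$, and let $U_e$ be independent and uniform on $(0,1]$. Set $g_e=f_e\max(1,\kappa/\|f_e\|_\infty)$ if $\|f_e\|_\infty\ge\kappa U_e$, and $g_e=0$ otherwise. Then $g$ is $\Delta$-summable, and
$$\mathbb E[g_e\mid f_e]=f_e,\qquad \mathbb E\|g_e-f_e\|_\infty^2\le\kappa\,\mathbb E\|f_e\|_\infty,\qquad \Pr[g_e\ne0]\le\mathbb E\|f_e\|_\infty/\kappa.$$
By (1), $\mathbb E\max_y|s_f-s_g|=O(n/R)$. The triangle inequality gives $\mathbb E\max_y|s_g-s_{\tilde g}|\le2\Delta n/R$.

Let $F$ return the lexicographically first MAP labeling. Both $F(g)$ and $F(\tilde g)$ have regret $O(1/R)$ for the original score $s_f$. Hence $\nu\le\eta(O(1/R))$. By Lemma 1, $\hat y$ has regret $O(1/R+\sqrt\nu)$ for $s_f$. Also, $H$ has at most $2\Delta R^2n$ node–factor incidences in expectation.

Fix $(U,g',t)$ so that the conditional regret and the conditional expected number of incidences are both at most twice their means. Set $\theta_e=0$ if $g'_e\neq0$, and $\theta_e=\kappa U_e$ otherwise. The active factors are then exactly $H$. The hybrid $g^{(k)}$ differs from the fixed instance $g'$ only on active factors with $\ell(k,e)<R$, and is determined by them. Thus $\hat y$ is $R$-local. The Hamming bound follows from Definition 1. ∎

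### 3.2 Characterizing Message Passing on Block Models

Theorem 1 excludes a node with $d\gg1$ potentials of size $1/\sqrt d$ and mixed signs. Such an instance cannot in general be sparsified, because its fluctuations carry a constant share of the score. We treat this regime using permutation invariance.

Fix integers $q,r$ and a constant $c>0$. In a *block model*, nodes have fixed, observed types $x_i\in[q]$, and each type has at least $cn$ nodes. The features $z_{ij}=z_{ji}\in\{0,\dots,r\}$ are independent across pairs and take value $a$ with probability $\pi_a(x_i,x_j)$. We assume
$$\pi_0\ge c,\qquad cp\le\pi_a\le p\quad(a\ge1),\qquad p=d/n,\qquad 1\le d\le n.$$
Both $d$ and $\pi$ may vary arbitrarily with $n$. For $a\in[r]$, put
$$A^a_{ij}=\big(\mathbf 1[z_{ij}=a]-\pi_a(x_i,x_j)\big)/\sqrt d,\qquad A^a_{ii}=0.$$
Then $|A^a_{ij}|\le1$ and $\mathbb E(\sqrt nA^a_{ij})^4\le1/p$. For $i\ne j$, the covariance matrix of $(\sqrt nA^a_{ij})_a$ has its eigenvalues in $[c^2,1]$.

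A labeling function $F$ outputs a vector $F_k\in[0,1]^L$ at each node. It is *GPI* if permuting the nodes of the input permutes the outputs in the same way. We measure distance by $\|F\|^2=\frac1n\mathbb E\sum_k|F_k|^2$, with the corresponding inner product.

A *network of size $K$* starts from the one-hot types $h_i^0$ and applies at most $K$ layers
$$h_i^{t+1}=\alpha_t\Big(h_i^t,\ \sum_jA^1_{ij}h_j^t,\ \dots,\ \sum_jA^r_{ij}h_j^t\Big).$$
States have dimension at most $K$, and each $\alpha_t$ is $K$-Lipschitz and bounded by $K$. The last state is the output. Call this class $\mathcal N_K$.

To compare inputs, we use the cut norm at the scale of the fluctuations:
$$\operatorname{dist}(z,z')=\frac1n\sum_a\|A^a(z)-A^a(z')\|_\square,\qquad\|S\|_\square=\max_{\chi,\chi'\text{ sign vectors}}\chi^\top S\chi'.$$
A *$\delta$-coupling* is a pair $(z,z')$ in which both inputs follow the model and $\mathbb E\operatorname{dist}(z,z')\le\delta$.

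**Definition 3.** For a sequence $F$ of labeling functions, its *instability* and *approximation error* are
$$\operatorname{ins}(F)=\lim_{\delta\downarrow0}\limsup_n\sup_{\delta\text{-couplings}}\|F(z)-F(z')\|,$$
$$\operatorname{err}(F)=\lim_{K\to\infty}\limsup_n\inf_{N\in\mathcal N_K}\|F-N\|.$$
We call $F$ *stable* if $\operatorname{ins}(F)=0$.

**Theorem 2.** *On every sequence of block models, every sequence of GPI functions satisfies*
$$\tfrac12\operatorname{ins}(F)\le\operatorname{err}(F)\le\tfrac1{\sqrt2}\operatorname{ins}(F).$$
*In particular, $F$ is approximable by networks of bounded size if and only if it is stable.*

No bound on the complexity of $F$ is assumed.

The proof expands functions in diagrams. A *diagram* $\beta$ is a rooted simple graph with typed vertices, edge labels $a_e\in[r]$, and no isolated vertex except possibly the root. If it has $v$ vertices and $|\beta|$ edges, set
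$$Z^\beta_k=n^{(|\beta|-v+1)/2}\sum_\iota\prod_{e\in\beta}A^{a_e}_{\iota(e)}.\tag{2}$$
The sum runs over type-preserving injections $\iota$ that send the root to $k$.

Diagrams with non-isomorphic underlying rooted graphs are orthogonal. For any fixed finite set of non-isomorphic diagrams, the covariance bounds give
$$\Big\|\sum_\beta c_\beta Z^\beta\Big\|^2=\Theta\Big(\sum_\beta c_\beta^2\Big).\tag{3}$$

The next two lemmas are proved in the supplementary material.

**Lemma 2.** *If $G$ is scalar, GPI and stable, and $\beta$ is not a tree, then $\langle G,Z^\beta\rangle\to0$.*

**Lemma 3.** *For each tree $\tau$ and $\varepsilon>0$, there are networks of bounded size with $\limsup_n\|Z^\tau-N\|\le\varepsilon$.*

*Proof of Theorem 2.* First we show that networks are stable. Write $[w]_t=(\frac1n\sum_i|w_i|^t)^{1/t}$. There is a random $\Lambda$ with
$$[A^aw]_1\le\Lambda[w]_4\ \text{ for all }a,w,\qquad\mathbb E\Lambda=O(1).\tag{4}$$
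To see this, apply (1) to $\chi^\top A^aw$, with $\chi$ a sign vector and $w$ in a $\frac12$-net of the $[\cdot]_4$ unit ball of size at most $5^n$. The sum of squares is at most $2n[b]_2$, where $b_j=\sum_i(A^a_{ij})^2$ satisfies $\mathbb Eb_j^2\le2$.

Take $\delta_n$-couplings with $\delta_n\to0$. Each coordinate $h$ of a layer obeys
$$[A^a(z)h(z)-A^a(z')h(z')]_1\le K\operatorname{dist}(z,z')+\Lambda(z')\,[h(z)-h(z')]_4.$$
By induction over layers and boundedness, $\|N(z)-N(z')\|\to0$ for every sequence of networks in $\mathcal N_K$. The triangle inequality gives $\operatorname{ins}(F)\le2\operatorname{err}(F)$.

Next we prove the upper bound. By a diagonal argument, pass to a subsequence on which all networks of bounded size satisfy $\liminf\|F-N\|\ge\operatorname{err}(F)$.

*Extracting a stable part.* Let $\mathcal C_n(\delta)$ be the set of functions $\mathbb E[F(z')\mid z]$ arising from $\delta$-couplings. It is compact and convex, contains $F$, and is preserved by type-preserving permutations. Its unique element of least norm is therefore GPI. Call that norm $\mu_n(\delta)$.

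Pass to a subsequence on which $\mu_n(1/j)$ converges for every integer $j\ge1$. The limits increase to some $\mu$. Choose $\delta_n\to0$ so slowly that $\mu_n(\delta_n)\to\mu$, and let $G$ be the minimizer in $\mathcal C_n(\delta_n)$.

Given any $\delta_n'$-couplings with $\delta'_n\to0$, put $G'=\mathbb E[G(z')\mid z]$. Composing couplings shows that $G'\in\mathcal C_n(\delta_n+\delta_n')$. Thus $\liminf\|(G+G')/2\|\ge\mu$, while $\|G'\|\le\|G\|\to\mu$. The parallelogram law gives $\|G-G'\|\to0$. Hence
$$\|G(z)-G(z')\|^2=2\langle G,G-G'\rangle\to0,$$
so $G$ is stable.

Minimality gives $\langle G,F-G\rangle\ge0$. For the coupling that defines $G$, it follows that
$$\|F-G\|^2\le\langle F,F-G\rangle=\tfrac12\|F(z)-F(z')\|^2.$$
So $\limsup\|F-G\|\le\operatorname{ins}(F)/\sqrt2$. It remains to approximate each coordinate of $G$ by networks.

*Approximating the stable part.* Obtain $z'$ by resampling every pair with probability $1/D$. By (1), this is an $O(D^{-1/2})$-coupling. Let $G^{=j}$ be the degree-$j$ part of the Hoeffding decomposition of $G$. Then
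$$\|G(z)-G(z')\|^2=2\sum_j\big(1-(1-1/D)^j\big)\|G^{=j}\|^2\ge\|G^{>D}\|^2.$$
By stability, $\limsup_n\|G^{>D}\|\to0$ as $D\to\infty$.

Products of entries $A^a_{ij}$ over distinct pairs form a basis for functions of $z$. Invariance therefore gives $G^{\le D}=\sum_{|\beta|\le D}c_\beta Z^\beta$, and the coefficients are bounded by (3). Let $G_{\rm nt}$ collect the terms that are not trees. Orthogonality and Lemma 2 give $\|G_{\rm nt}\|^2=\langle G,G_{\rm nt}\rangle\to0$. Lemma 3 approximates the finitely many tree terms. Running those networks in parallel and combining their outputs completes the proof. ∎

**Extension to MAP inference.** Consider scores
$$s(y)=s_0(x,y)+\frac1{\sqrt d}\sum_{i\ne j}\psi(x_i,y_i,z_{ij},x_j,y_j),\tag{5}$$
where $|\psi|\le1$ and $s_0$ is any permutation-invariant function.

**Theorem 3.** *Take a sequence of block models with scores (5). For every $\varepsilon>0$ there is a $K$ such that, for all large $n$, some network in $\mathcal N_K$ has the following property. Its labels $\hat y_k=\arg\max_b N_{k,b}$ satisfy $\mathbb E\operatorname{ham}(\hat y,y^*)\le5\eta_0+\varepsilon$ for every MAP labeling $y^*$.*

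*Proof.* Identify labels with one-hot vectors. Let $Y$ be a uniformly random MAP labeling and let $F=\mathbb E[Y\mid z]$, which is GPI.

Grouping nodes by type and label gives $\max_y|s_z(y)-s_{z'}(y)|\le2(qL)^2n\operatorname{dist}(z,z')$. Under a $\delta$-coupling, a MAP labeling of $z'$ thus has regret $O(\delta)$ for $z$. Jensen's inequality gives $\operatorname{ins}(F)^2\le2\eta_0$, so $\operatorname{err}(F)^2\le\eta_0$ by Theorem 2.

Comparing $Y$ with a conditionally independent copy gives $\|Y-F\|^2\le\eta_n(0)$. For a suitable $K$ and large $n$, some $N\in\mathcal N_K$ therefore has
$$\|Y-N\|^2=\|Y-F\|^2+\|F-N\|^2\le2\eta_0+\varepsilon/3.$$
Each node with $\hat y_k\ne Y_k$ has $|Y_k-N_k|^2\ge1/2$. Finally, $\mathbb E\operatorname{ham}(Y,y^*)\le\eta_n(0)$. ∎

**Implications of Theorems 1–3.** First, in both families, if every fixed number of rounds leaves a fixed fraction of errors, the score must have distant, nearly optimal labelings. Second, on block models, adding stability to the axiom of Herzig et al. determines the architecture up to approximation. Their inner sum, applied recurrently, suffices, with no identifiers and with width independent of $n$.

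## 4 Related Work

Zaheer et al. (2017) and Herzig et al. (2018) derive architectures from invariance alone. Without identifiers, message passing cannot represent all invariant functions (Xu et al., 2019). Gama et al. (2020) and Levie (2023) prove that graph networks are stable. Theorem 2 gives a converse on block models.

**Local inference.** Gamarnik et al. (2014) obtain local optimization on general graphs from correlation decay, which they verify under conditions on the interactions. El Alaoui and Montanari (2019) obtain local estimation on amenable graphs. Theorem 1 assumes neither property. For random assignment, Aldous (2001) proved essential uniqueness, and Salez and Shah (2009) proved that belief propagation is asymptotically optimal. Chen and Tang (2021) show that cavity iterations compute Sherrington–Kirkpatrick magnetizations under an overlap concentration assumption. The step from uniqueness to noise stability is Chatterjee's (2014) principle that chaos implies multiple valleys. We know of no earlier general theorem that derives message passing from essential uniqueness.

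**Diagram expansions.** Bayati et al. (2015) and Jones and Pesenti (2024) show that iterative algorithms on dense random matrices are governed by trees. The counting in Lemma 3 follows the latter. Montanari and Wein (2022) show that constant-degree polynomials cannot beat approximate message passing in rank-one estimation; see also Li (2026). These results start from an iteration or from a particular estimation loss. Lemma 2 removes cycles from an arbitrary stable GPI function. Low degree alone cannot do this, since the triangle has degree three.

**Borrowed tools.** The least-norm step is the Alaoglu–Birkhoff argument from ergodic theory. Comparing laws through Glauber dynamics follows Bresler and Nagaraj (2019) and Reinert and Ross (2019). The fourth-moment computation is the trace method for graph matrices (Ahn et al., 2016).

## 5 Applications

### 5.1 Attractive Models

A binary model is *attractive* if $s(y\vee y')+s(y\wedge y')\ge s(y)+s(y')$ for all $y,y'\in\{0,1\}^n$. This includes graph-cut segmentation. Here uniqueness need not be assumed. It follows from a familiar convexity argument (compare Chatterjee, 2015).

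**Corollary 1.** *Add the bias $h\sum_iy_i$ to an attractive $\Delta$-summable model. There are $R$-local predictors, depending on $h$, whose expected error averaged over $h\in[-\frac12,\frac12]$ is $O_\Delta(R^{-1/8})$.*

*Proof.* Let $\Phi(h)$ be the expected optimum divided by $n$. It is convex with slope in $[0,1]$. Hence $D_t(h)=\Phi(h+t)+\Phi(h-t)-2\Phi(h)$ is nonnegative and has integral at most $t^2$.

Let $Y$ have regret at most $\delta$ at bias $h$. Evaluate $Y\vee y^*$ at bias $h+t$ and $Y\wedge y^*$ at bias $h-t$. Attractiveness gives $t\,\mathbb E\operatorname{ham}(Y,y^*)\le\delta+D_t(h)$. Thus the ambiguity at bias $h$ satisfies $\eta^h(\delta)\le2(\delta+D_t(h))/t$.

If $\delta(h)$ has mean $\bar\delta$, taking $t=\sqrt{\bar\delta}$ bounds the mean of $\eta^h(\delta(h))$ by $4\sqrt{\bar\delta}$. Apply this to both occurrences of $\eta$ in Theorem 1, with Jensen's inequality in between. ∎

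### 5.2 Learning to Infer

Suppose the factor graph is fixed, each node lies in at most $\Delta$ factors, and each factor has at most $\Delta$ nodes. Potentials are independent with entries in $[-1,1]$.

Round all entries to multiples of $1/R$. The *pattern* at $k$ lists the rounded potentials at distance less than $R$ from $k$ in this graph. Given $m$ independent instances with their MAP labelings, label $k$ by copying from the first instance with the same pattern at $k$, if there is one.

**Corollary 2.** *This rule runs in time $O_{R,\Delta,L}(mn)$. After enlarging $C$, its expected error is at most $2\eta(\varepsilon_R)+M/m$, where $M$ depends only on $R,\Delta,L$.*

*Proof.* Rounding changes regrets by at most $2\Delta/R$. Theorem 1, applied to the rounded model, thus gives a function of the patterns with error at most $\eta(\varepsilon_R)$.

Let $M$ bound the number of patterns at a node. If they have probabilities $p_1,p_2,\dots$, the chance of no match is $\sum_ip_i(1-p_i)^m\le M/m$. If there is a match, copying errs only when the function above errs on the test instance or on the matched one. Given the pattern, these two instances have the same law. ∎

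## 6 Conclusion

For summable models on arbitrary graphs, and for block models of every density, essential uniqueness lets message passing replace inference. The guarantees concern the expected fraction of wrong labels, they require independent potentials, and the predictors depend on the distribution. Theorems 2 and 3 give no explicit bound on network size. A natural next question is whether one theorem covers both families, with potentials at the fluctuation scale on an arbitrary graph.

## 7 Supplementary Material

We prove a resampling lemma and then Lemmas 2 and 3. Constants may depend on $q,r,c$ and the diagram.

### 7.1 Resampling a Statistic at Small Cut Distance

**Lemma 4.** *Let $B=U\times V$, where $U,V$ are disjoint node sets, each of a single type. Fix $b\in[r]$ and vectors $m_e\in\mathbb R^J$ for $e\in B$. Let $u=\sum_{e\in B}m_eA^b_e+\xi$, with $\xi$ an independent standard Gaussian vector, and let $M$ be the matrix with entries $M_e=\xi\cdot m_e$. There is a copy $z'$ of $z$, independent of $u$ and equal to $z$ outside $B$, with*
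$$\mathbb E\operatorname{dist}(z,z')\le C\left[\frac{\mathbb E\|M\|_\square}{n^2}+\frac1{n^2}\sum_e\min\Big(|m_e|,\frac{|m_e|^2}{\sqrt d}\Big)+\Big(\frac1{n^2\sqrt d}\sum_e|m_e|\Big)^{1/2}\right].\tag{6}$$

*Proof.* Put $\mu_e=m_e/\sqrt d$. Given $u$ and the other pairs, Bayes' rule multiplies the odds of $z_e=b$ by $\exp(\vartheta_e)$, where
$$\vartheta_e=\xi\cdot\mu_e+\big(\mathbf 1[z_e=b]-\tfrac12\big)|\mu_e|^2.$$
The other values keep their relative probabilities. Let $\delta_e$ be the resulting probability of $b$, minus $\pi_b$. We claim that
$$\mathbb E|\delta_e-\pi_b(1-\pi_b)\,\xi\cdot\mu_e|\le Cp\min(|\mu_e|,|\mu_e|^2),\qquad\mathbb E|\delta_e|\le Cp|\mu_e|.\tag{7}$$
For $|\mu_e|\le1$, use Taylor's theorem: the second derivative of the probability in $\vartheta$ is at most $p\exp|\vartheta|$ in absolute value. For $|\mu_e|>1$, use $\mathbb E|\delta_e|\le2p$, which holds because the posterior averages to the prior.

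For each $u$, run the following chain on $(z_B,z'_B)$. Choose a uniform $e\in B$. Resample $z_e$ from its posterior and $z'_e$ from its prior, using a maximal coupling. Take the stationary law given by the Cesàro limit from a fixed start. Both marginal chains are irreducible, so this law couples the posterior given $u$ with the prior. Thus $(u,z)$ has its original law, and $z'$ is independent of $u$.

Fix $a$, and let $S$ be the block $B$ of $A^a(z)-A^a(z')$. Let $S_e^+$ be the new entry when $e$ is updated. Its conditional mean is $T_e=\kappa_a\delta_e/\sqrt d$, where $\kappa_b=1$ and $\kappa_a=-\pi_a/(1-\pi_b)\in[-1,0]$ for $a\ne b$. Stationarity and the maximal coupling give
$$\mathbb ES_e^2=\mathbb E(S_e^+)^2\le\mathbb E|\delta_e|/d.$$

For $\lambda>0$, let $\Psi(S)=\lambda^{-1}\log\sum_{\chi,\chi'}\exp(\lambda\chi^\top S\chi')$. Its second derivative in each entry is at most $\lambda$. Stationarity of $\mathbb E\Psi(S)$ therefore gives
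$$0\le\mathbb E\big[\nabla\Psi(S)\cdot(T-S)\big]+\frac\lambda2\sum_e\mathbb E(S_e^+-S_e)^2.$$
The gradient is an average of matrices $\chi\chi'^\top$, so $\nabla\Psi(S)\cdot T\le\|T\|_\square$. Convexity gives $\nabla\Psi(S)\cdot S\ge\Psi(S)-\Psi(0)\ge\|S\|_\square-n/\lambda$. Hence
$$\mathbb E\|S\|_\square\le\mathbb E\|T\|_\square+\frac n\lambda+\frac{2\lambda}d\sum_e\mathbb E|\delta_e|.$$
Optimize $\lambda$, insert (7), and use $p/d=1/n$. Summing over $a$ gives (6). ∎

### 7.2 Proof of Lemma 2

For each vertex $w$ of $\beta$, choose a set $V_w$ of $\lfloor cn/v\rfloor$ nodes of its type, with all sets disjoint. Let $\tilde Z$ be the sum (2) restricted to maps with $\iota(w)\in V_w$ for all $w$. By invariance, all injections contribute equally to $\langle G,Z^\beta\rangle$. So it suffices to show $\langle G,\tilde Z\rangle\to0$.

Choose an edge $e_0=w_1w_2$ of $\beta$, with label $b$, and let $B=V_{w_1}\times V_{w_2}$. Then $\tilde Z=\sum_{e\in B}m_eA^b_e$, where $m_e\in\mathbb R^n$ depends only on pairs outside $B$. Orthogonality gives $\mathbb E|m_e|^2=O(1)$.

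Apply Lemma 4 conditionally on the pairs outside $B$. Under this conditioning, $u$ is centered and independent of $z'$. Also $\|u\|=O(1)$. Therefore
$$|\langle G,\tilde Z\rangle|=|\langle G(z)-G(z'),u\rangle|\le C\|G(z)-G(z')\|.\tag{8}$$
By stability, it is enough that the expectation of the right side of (6) tends to zero. This holds in particular if $\mathbb E|m_e|\to0$.

Passing to subsequences, we may assume that $n^{v(H)-2}p^{|H|-1}$ has a limit in $[0,\infty]$ for every subgraph $H\subseteq\beta$ with at least one edge. There are three cases.

**$\beta$ is disconnected.** Take $e_0$ in a component without the root. Then $\tilde Z=YW$, where $Y$ is the scalar sum for that component, normalized so that $\mathbb EY^2=\Theta(1)$. The vector $W$ is independent of that component's pairs and has $\|W\|=O(1)$. Now $Y=\sum_em_eA^b_e$ with scalar coefficients satisfying $\mathbb Em_e^2=O(1/n)$. Apply Lemma 4 with $J=1$, and use $uW$ in place of $u$ in (8).

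**$\beta$ is connected, and some $H$ has limit zero.** Then $p\to0$. Take $e_0\in H$. Symmetrizing the blocks of the other edges one at a time gives $\mathbb E|m_e|\le C\,\mathbb E\sqrt{Q_e}$, where
$$Q_e=n^{|\beta|-v+1}\sum_{\iota(e_0)=e}\ \prod_{e'\ne e_0}\big(A^{a_{e'}}_{\iota(e')}\big)^2,\qquad\mathbb EQ_e=O(1).$$
Write $Q_e=Q'+Q''$, where $Q'$ contains the terms in which some edge of $H-e_0$ lands on a pair with feature $0$. Since $\mathbb E[(A^a_{ij})^2\mathbf 1[z_{ij}=0]]\le p/n$, we have $\mathbb EQ'=O(p)$.

The event $Q''\ne0$ requires a copy of $H-e_0$, attached at $e$, whose pairs all have nonzero features. Its probability is $O(n^{v(H)-2}p^{|H|-1})\to0$. Thus
$$\mathbb E\sqrt{Q_e}\le\sqrt{\mathbb EQ'}+\sqrt{\Pr[Q''\ne0]\,\mathbb EQ_e}\to0.$$

**$\beta$ is connected, and no $H$ has limit zero.** Then $n^{v(H)}p^{|H|}=\Omega(n^2p)=\Omega(n)$ for all such $H$. Since $\beta$ is not a tree, it has a cycle, and taking $H$ to be this cycle shows $d\to\infty$. The last two terms of (6) therefore vanish in expectation. Take $e_0$ on the cycle. We have
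$$M_e=n^{-(v-2)/2}\sum_{\iota(e_0)=e}\xi_{\iota(\text{root})}\prod_{e'\ne e_0}\sqrt n\,A^{a_{e'}}_{\iota(e')}.$$

Expand $\mathbb E\operatorname{tr}[(MM^\top)^2]$ over four maps $\iota_1,\dots,\iota_4$. They agree on $w_1$ according to the pairing $12|34$, and on $w_2$ according to $14|23$. In a nonzero term, every pair of nodes that is used appears at least twice. Each vertex of $\beta$ thus has either one image, or two images used twice each. Two vertices of the second kind that are adjacent in $\beta-e_0$ must have the same pairing. Since $\beta-e_0$ connects $w_1$ to $w_2$, the set $X$ of vertices with one image is nonempty.

Suppose $X$ spans $j$ edges of $\beta-e_0$. There are $O(n^{2v-|X|})$ such terms, and each has expectation $O(p^{-j})$ before normalization. Their total contribution is
$$O\big(n^4/(n^{|X|}p^j)\big)=O(n^3).$$
Hence $\mathbb E\|M\|_\square\le n\,(\mathbb E\operatorname{tr}[(MM^\top)^2])^{1/4}=O(n^{7/4})$, and the first term of (6) vanishes as well. ∎

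### 7.3 Proof of Lemma 3

For a tree $\tau$, let $P^\tau$ be the sum (2) without the requirement of injectivity. We first show that
$$P^\tau=Z^\tau+\sum_\sigma b_\sigma Z^\sigma+O(n^{-1/2})\tag{9}$$
in norm, where $\sigma$ ranges over smaller trees and the $b_\sigma$ are bounded.

Group maps by which vertices they identify. Each quotient is a connected multigraph, and quotients with loops contribute zero. A product of two or more entries at one pair has mean and variance $O(1/n)$. It therefore equals $b_0/n+\sum_ab_aA^a_{ij}$, with bounded coefficients that depend only on the types and on $n$.

Expand all such products. A term that chooses the constant $j$ times deletes $j$ edges, so at most $j$ components lack the root. Suppose $i$ of them are isolated vertices and $j'$ are not. Summing out the isolated vertices leaves a diagram $\sigma$ with coefficient
$$O\big(n^{-j+i+(v(\sigma)-1-|\sigma|)/2}\big).$$
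Here $i+j'\le j$ and $v(\sigma)-1-|\sigma|\le j'$. The exponent is at most zero, and it is at most $-1/2$ unless $\sigma$ is a tree. This proves (9).

By induction, $Z^\tau$ is a bounded linear combination of vectors $P^\sigma$, up to $o(1)$. Also, (9) gives $\|P^\tau\|=O(1)$. Coordinatewise powers of $P^\tau$ come from gluing copies of $\tau$ at the root, so all its moments, averaged over nodes, are bounded.

It remains to approximate $P^\tau$ in the norm $(\mathbb E[\cdot]_4^4)^{1/4}$, which we do by induction on depth. If the root has type $x_\circ$ and subtrees $\tau_1,\tau_2,\dots$ attached by labels $a_1,a_2,\dots$, then
$$P^\tau_k=\mathbf 1[x_k=x_\circ]\prod_l\big(A^{a_l}P^{\tau_l}\big)_k.$$
By the moment bounds, clipping each factor at a large constant changes $P^\tau$ by as little as we wish, uniformly in $n$. The clipped product is a bounded Lipschitz function, so it is a network layer.

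Now replace each $P^{\tau_l}$ by a sufficiently accurate network. By (4), the inputs of the layer change arbitrarily little in $[\cdot]_1$, in probability and uniformly in $n$. Boundedness turns this into an arbitrarily small change of the output in the required norm. ∎
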